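# Minimax bias and breakdown of active learning with mislabelled binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter chooses sequentially which $n$ members of a population to label. Up to a fraction $\gamma$ of the binary responses are reversed, by a mechanism that may react to the sampling, and the linear predictor is in error by at most $\tau$. We study the smallest root mean squared error of the linear predictor that any sampling scheme and estimate can guarantee, when $\gamma$ and $\tau$ are known and fixed. The predictors are Gaussian, of growing dimension $d=o(n)$, and the population is much larger than $n$ but subexponential in $d$. The link has a positive, symmetric, log-concave density, one coefficient is normalized to one, and there is no intercept.

We find this minimax bias exactly for $\gamma<1/10$ and every $\tau$, and for $\gamma<1/5$ when $\tau=0$. For probit regression with $\tau=0$ it is $\tan(\pi\gamma)$. The bias can be bounded independently of the signal strength if and only if $\gamma<1/3$. With a fixed number of sampling stages this is impossible at every $\gamma>0$. The optimal scheme needs only $O(d)$ responses, but is not computationally efficient.

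*MSC:* primary 62F35; secondary 62L05

*Keywords:* Breakdown point; Logistic regression; Maximum bias; Mislabelling; Probit regression; Sequential sampling

## 1. Introduction and summary

Since Huber (1964), two questions have been asked of any estimation problem with contaminated data. What is the smallest bias that can be guaranteed, and at what level of contamination does every method fail? For regression with randomly sampled data, see Martin et al. (1989) and He and Simpson (1993). With binary responses the natural contamination is mislabelling (Copas, 1988; Carroll and Pederson, 1993), and its rate need not be small (Meyer and Mittag, 2017).

These questions are pressing in Active Learning. The experimenter relies on a few selected responses, and a wrong response also misdirects the later sampling. López-Fidalgo and Wiens (2022) derived sampling and estimation weights that guard against both mislabelling and model error; see also Wiens (2021). We pursue the same goal, with three main differences.

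(i) Their errors are of order $n^{-1/2}$, and their labels are reversed at random. Here both errors are of fixed size, and any $\gamma n$ of the queried labels may be reversed. We bound the model error uniformly, rather than in mean square.

(ii) Their target is defined through the response probabilities after mislabelling. Ours is the parameter that generated the responses before mislabelling, and for this some bias is unavoidable.

(iii) They maximize over the two errors separately, and then optimize within a class of weighted likelihood methods. We maximize jointly, and optimize over all sequential schemes and all estimates.

Our main result concerns the high-dimensional Gaussian model of Section 2, with link $G$. The minimax bias is the solution $b$ of

$$E\,G\big((b|\xi|-\tau)_+\big)=\tfrac12+\gamma,\qquad \xi\sim N(0,1),\tag{1}$$

provided that $\gamma<1/10$, or that $\tau=0$ and $\gamma<1/5$. For every $\tau$ the breakdown point is $1/3$. At the intermediate rates we obtain bounds, but not the exact value.

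The closest earlier work is on searching with false answers. When the truthful answers are deterministic and one of finitely many objects is sought, the threshold $1/3$ is classical (Berlekamp, 1968; Spencer and Winkler, 1992). Our proof of breakdown adapts the argument used there. Krishnamurthy et al. (2020) and Paes Leme et al. (2022) search for a vector using corrupted threshold answers, with the covariates chosen by an opponent. Chen et al. (2021) treat active classification from a stream whose corruptions are chosen before the queries. For passive Gaussian sampling, Matsumoto and Mazumdar (2023) estimate a direction from corrupted signs, with error of order $\gamma$ up to logarithmic factors. These four papers give orders of magnitude. We know of no earlier determination of the minimax bias over sequential designs in binary regression.

Section 2 formulates the problem and Section 3 states the minimax theory. Section 4 gives the optimal scheme and a finite-sample guarantee. Section 5 treats the usual links, and Section 6 is a discussion. Proofs are collected in the Appendix.

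## 2. Model and labelling errors

The population consists of $N$ independent vectors $\boldsymbol x=(z,\boldsymbol w)\in\mathbb R\times\mathbb R^d$ from $q=N(\boldsymbol 0,\boldsymbol I_{d+1})$, all visible to the experimenter. The linear predictor is

$$\beta(\boldsymbol x;\boldsymbol\theta)=z+\boldsymbol\theta'\boldsymbol w,\qquad \boldsymbol\theta\in\Theta=\{\boldsymbol\theta:\|\boldsymbol\theta\|\le R\}.$$

Responses are coded as $\pm1$. Before mislabelling, the probability of $+1$ is

$$P(1|\boldsymbol x)=G\big(\beta(\boldsymbol x;\boldsymbol\theta)+\psi(\boldsymbol x)\big),\qquad \sup|\psi|\le\tau,\tag{2}$$

with $\boldsymbol\theta$ and the measurable function $\psi$ unknown.

At each step $t=1,\dots,n$ the experimenter selects a member $\boldsymbol x_t$ of the population, using the earlier reports and possibly randomization. A fresh response $Y_t^*$ is drawn from (2). A *mislabeller*, who knows $\boldsymbol\theta$, $\psi$, the population, the past, $\boldsymbol x_t$ and $Y_t^*$, then reports $Y_t$. The mislabeller may randomize, and is constrained only by

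$$\#\{t:Y_t\ne Y_t^*\}\le\gamma n.\tag{3}$$

A *strategy* is a selection rule together with an estimate $\hat{\boldsymbol\theta}$. It may depend on $G,\tau,\gamma$ and $R$. The loss is the root mean squared prediction error

$$\Big(E_q\big[\{\beta(\boldsymbol x;\hat{\boldsymbol\theta})-\beta(\boldsymbol x;\boldsymbol\theta)\}^2\big]\Big)^{1/2}=\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|.$$

We make two assumptions. The first is in force throughout, and the second is needed only in limiting statements.

**Assumption (A1)** The distribution function $G$ has a positive, even, log-concave density $g$.

**Assumption (A2)** $d\to\infty$, $n/d\to\infty$, $N/n\to\infty$ and $(\log N)/d\to0$.

The logistic and probit links satisfy (A1). Let $\mathcal B_R(\gamma,\tau)$ be the infimum of those $b$ for which some sequence of strategies has

$$\sup\Pr\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|>b\big)\to0$$

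under (A2). The supremum is over $\boldsymbol\theta$, $\psi$ and the mislabeller. The *minimax bias* is $\mathcal B(\gamma,\tau)=\sup_R\mathcal B_R(\gamma,\tau)$, the error that can be guaranteed however strong the signal. The *breakdown point* is the infimum of the rates $\gamma$ at which it is infinite.

Define

$$\rho(a)=2G\big((|a|-\tau)_+\big)-1,\qquad v(r)=E\rho(r\xi),\quad r\ge0.$$

The function $v$ is continuous and strictly increasing, from $0$ to $1$, and (1) reads $v(b)=2\gamma$. Put $\gamma_*=1/5$ if $\tau=0$, and $\gamma_*=1/10$ if $\tau>0$. For $\gamma<1/3$ put

$$\bar b(\gamma)=\big(\tfrac13-\gamma\big)^{-3/2}\,v^{-1}\Big(\frac{6\gamma}{1+3\gamma}\Big).$$

## 3. Asymptotic theory

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $0\le\gamma<\gamma_*$, then $\mathcal B_R(\gamma,\tau)=\min\{R,\,v^{-1}(2\gamma)\}$ for every $R$. Hence*

$$\mathcal B(\gamma,\tau)=v^{-1}(2\gamma).$$

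*(ii) If $0\le\gamma<1/3$, then*

$$\max\Big\{v^{-1}(2\gamma),\ \tfrac12v^{-1}\Big(\frac{2\gamma}{1-\gamma}\Big)\Big\}\le\mathcal B(\gamma,\tau)\le\bar b(\gamma)<\infty.$$

*(iii) If $\gamma\ge1/3$, then $\mathcal B_R(\gamma,\tau)\ge R/2$. Thus the breakdown point is $1/3$.*

Say that a strategy uses $K$ *groups* if it samples in at most $K$ stages, choosing all members of a stage before seeing any of their responses. Passive Learning has $K=1$. The group sampling of López-Fidalgo and Wiens (2022) has $K=2$.

**Theorem 2.** *Let $\gamma>0$ and $M=\lceil4/\gamma\rceil$. For all $d,n,N$ and $\tau$, every strategy using $K$ groups has*

$$\sup\Pr\Big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|>\frac{R}{4M^K}\Big)\ge\frac14.$$

**Remarks:**

1. By Theorem 2, a bias that is bounded in $R$ requires at least of order $\log R$ groups. Thus sequential sampling raises the breakdown point from $0$ to $1/3$. This contrasts with the similar performance of group and sequential sampling that López-Fidalgo and Wiens observed under random mislabelling.

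2. The upper bounds use (2) only through the inequality $\operatorname{sgn}(\beta)\{2P(1|\boldsymbol x)-1\}\ge\rho(\beta)$ for $|\beta|>\tau$. Theorem 1 is therefore unchanged if we admit all response probabilities with this property. These include $G(\alpha(\boldsymbol x)\beta+\psi(\boldsymbol x))$ with an unknown function $\alpha\ge1$. So only a lower bound on the slope in $z$ need be known, with $\boldsymbol\theta$ then being the vector of coefficient ratios.

3. The second lower bound in (ii) diverges as $\gamma\uparrow1/3$, while $v^{-1}(2\gamma)$ does not. Formula (1) therefore cannot hold all the way to the breakdown point.

## 4. Minimax sampling

We first outline the method. Every candidate value of $\boldsymbol\theta$ accumulates a score, which for the true value grows at an average rate of at most about $2\gamma$. We seek a centre $\boldsymbol c$ such that every candidate farther than $b$ from $\boldsymbol c$ has a larger score than this allows. We fit a radial function $s\,\phi(\|\boldsymbol\theta-\boldsymbol c\|)$ beneath the centred scores, and weight the candidates at which the fit is tight. The next query is one that raises the weighted score enough, whichever label is reported.

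The difficulty is to show that such queries always exist. If there is none, the weights must be concentrated, in a sense defined below. We choose $\phi$ so that this contradicts the optimality of the fit.

Exponential weighting is due to Littlestone and Warmuth (1994), and weighted splitting is used by Paes Leme et al. (2022). The fitting step resembles the projection in Blackwell (1956), although our target set is not convex. The pair $(\boldsymbol c,s)$ plays the role of the candidate and the counter in the majority algorithm of Boyer and Moore (1991).

### 4.1. Admissible profiles

A *profile with root $b$* is a nondecreasing, concave, Lipschitz function $\phi$ on $[0,\infty)$ that is negative before $b$ and positive after $b$.

A *configuration* is a bounded random pair $(\boldsymbol U,r)\in\mathbb R^k\times[0,\infty)$, for some $k\ge1$. In the application, $\boldsymbol U$ is the projection of $\boldsymbol\theta-\boldsymbol c$ on a few principal directions, and $r$ is the length of the remainder. Put $\sigma=(\|\boldsymbol U\|^2+r^2)^{1/2}$. For a unit vector $\boldsymbol e$ put

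$$h_{\boldsymbol e}=\min\big\{\phi'(\sigma-)\,\boldsymbol e'\boldsymbol U/\sigma,\ \ \phi'(\sigma+)\,\boldsymbol e'\boldsymbol U/\sigma\big\},$$

with $h_{\boldsymbol e}=-\phi'(0+)$ when $\sigma=0$. This is a bounded, lower semicontinuous function of $(\boldsymbol U,r)$.

A configuration is *stationary* if at least one of the following holds:

$$E\phi(\sigma)=0,\ \text{ and }\ Eh_{\boldsymbol e}\le0\text{ for all unit }\boldsymbol e;\tag{4a}$$

$$E\phi\big((\|\boldsymbol U-\boldsymbol\mu\|^2+r^2)^{1/2}\big)\ge0\ \text{ for all }\boldsymbol\mu\in\mathbb R^k.\tag{4b}$$

It is *$\gamma$-concentrated* if there is a point $\boldsymbol\mu$ for which both of the following hold:

$$\Pr(\boldsymbol U\ne\boldsymbol\mu)+E[v(r);\boldsymbol U=\boldsymbol\mu]<2\gamma;\tag{5a}$$

$$\Pr(\boldsymbol e'\boldsymbol U<\boldsymbol e'\boldsymbol\mu)<\gamma\ \text{ for all unit }\boldsymbol e.\tag{5b}$$

A profile is *$\gamma$-admissible* if no stationary configuration is $\gamma$-concentrated.

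**Lemma 1.** *For $0<\gamma<1/3$ there is a $\gamma$-admissible profile with root $b(\gamma)$, where $b(\gamma)=v^{-1}(2\gamma)$ if $\gamma\le\gamma_*$, and $b(\gamma)=\bar b(\gamma)$ otherwise.*

### 4.2. Sampling and estimation

**Initialization.** Choose $\gamma_1\in(\gamma,1/3)$, and let $\phi$ be the $\gamma_1$-admissible profile of Lemma 1. Enlarge $R$, if necessary, so that $R>b(\gamma_1)+1$. Set

$$\varepsilon=\frac{\gamma_1-\gamma}5,\qquad \eta=\frac\varepsilon4,\qquad \kappa=2\gamma_1-4\varepsilon=2\gamma+6\varepsilon.$$

Let $\mathcal N\subset\Theta$ be a $\zeta$-net with at most $(1+2R/\zeta)^d$ points, where $\zeta\le\varepsilon$. Define the smoothed sign $\chi(a)=\operatorname{sgn}(a)\min\{1,\rho(a)/\varepsilon\}$, and the score

$$\ell(\boldsymbol\theta;\boldsymbol x,y)=\rho(\beta(\boldsymbol x;\boldsymbol\theta))-y\,\chi(\beta(\boldsymbol x;\boldsymbol\theta)).$$

Starting from $t=0$, alternate the following two steps.

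**(i) Fitting.** With $S_t(\boldsymbol\theta)=\sum_{i\le t}\{\ell(\boldsymbol\theta;\boldsymbol x_i,Y_i)-\kappa\}$, let $(\boldsymbol c_t,s_t)$ minimize

$$Z_t(\boldsymbol c,s)=\sum_{\boldsymbol\theta\in\mathcal N}\exp\big\{s\,\phi(\|\boldsymbol\theta-\boldsymbol c\|)-\eta S_t(\boldsymbol\theta)\big\}\tag{6}$$

over $\Theta\times[0,\infty)$, with ties broken lexicographically. Let $\Lambda_t$ be the distribution on $\mathcal N$ proportional to the terms of $Z_t(\boldsymbol c_t,s_t)$. If $t=n$, stop and report $\hat{\boldsymbol\theta}=\boldsymbol c_n$.

**(ii) Sampling.** Examine, in their given order, the members of the population not yet examined. Query the first one for which

$$I_t(\boldsymbol x)\overset{def}{=}E_{\Lambda_t}\rho(\beta(\boldsymbol x;\boldsymbol\theta))-\big|E_{\Lambda_t}\chi(\beta(\boldsymbol x;\boldsymbol\theta))\big|\ge\kappa.\tag{7}$$

If the population is exhausted, report $\hat{\boldsymbol\theta}=\boldsymbol 0$.

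The minimum in (6) exists. Indeed, every $\boldsymbol c\in\Theta$ is at distance at least $R-\zeta>b(\gamma_1)$ from some point of $\mathcal N$, so that $Z_t\to\infty$ uniformly in $\boldsymbol c$ as $s\to\infty$.

**Lemma 2.** *There is $p_0>0$, depending only on $G,\tau,R,\gamma,\gamma_1$, such that $q\{\boldsymbol x:I_t(\boldsymbol x)\ge\kappa\}\ge p_0$ for every dimension, every net and all earlier data.*

**Theorem 3.** *Assume (A1), and let $0\le\gamma<\gamma_1<1/3$. There are constants $\zeta$ and $C$, depending only on $G,\tau,R,\gamma,\gamma_1$, such that for all $d\ge1$, $n\ge Cd$ and $N\ge Cn$ this strategy satisfies*

$$\sup\Pr\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|>b(\gamma_1)+\varepsilon\big)\le3e^{-\varepsilon^2n/2}.$$

## 5. Example: Probit and logistic regression

**Corollary 1.** *Assume (A1) and (A2).*

*(i) For the probit link and $\gamma<1/5$, $\mathcal B(\gamma,0)=\tan(\pi\gamma)$.*

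*(ii) For $G(a)=1/(1+e^{-a})$ and $\gamma<1/5$, $b=\mathcal B(\gamma,0)$ solves $E\tanh(b|\xi|/2)=2\gamma$.*

*(iii) For any link and fixed $\tau>0$, $\mathcal B(0,\tau)=0$. As $\gamma\downarrow0$,*

$$\mathcal B(\gamma,0)\sim\frac{\sqrt{\pi/2}}{g(0)}\,\gamma,\qquad \mathcal B(\gamma,\tau)\sim\frac{\tau}{\sqrt{2\log(1/\gamma)}}.$$

For probit regression without model error, mislabelling rates of 5%, 10% and 15% give minimax biases of 0.158, 0.325 and 0.510. At 30% the bias is finite, but at least $\frac12\tan(3\pi/7)\approx2.19$.

Part (iii) shows that the two errors reinforce each other. Bounded model error alone causes no bias, and mislabelling alone causes a bias of order $\gamma$. Together they cause a bias that decreases only logarithmically as $\gamma\downarrow0$. In the present setting, adding the two separate maxima would understate the joint maximum by an unbounded factor.

## 6. Discussion

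In the Gaussian model studied here, sequential sampling keeps the prediction error bounded independently of the signal strength, provided that the mislabelling rate is below one third. For $\gamma<\gamma_*$ the best bound is given by (1).

We have not found the minimax bias for $\gamma_*\le\gamma<1/3$. The values $1/5$ and $1/10$ come from our choice of profiles, and are not claimed to be the largest for which (1) holds. Any $\gamma$-admissible profile with root $v^{-1}(2\gamma)$ would extend the range, with no other change in the proofs.

Theorem 3 holds in every dimension, but the matching lower bound requires $d\to\infty$. The strategy uses known bounds on the two errors and a net of exponential size, and we have not evaluated the constant $C$. Whether a polynomial-time method can attain (1) is left open.

## Appendix. Derivations

We first record some properties of $v$.

**Lemma A.1.** *(i) $E\rho(a+r\xi)\ge v(r)$ for all $a$. (ii) If $\tau=0$, then $v$ is concave. (iii) $v$ is a convex function of $1/r$, and $rv'(r)\le1/2$. (iv) $rv'(r)\ge v(r)\{1-v(r)\}$.*

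**Proof.** Let $X=|X_0|+\tau$, where $X_0\sim G$ is independent of $\xi$. Then $\rho(a)=\Pr(X\le|a|)$. Part (i) holds because $|a+r\xi|$ is stochastically at least as large as $|r\xi|$. Part (ii) holds because $G$ is concave on $[0,\infty)$.

For (iii), write $v(r)=2E[1-\Phi(X/r)]$. The function $1-\Phi$ is convex on $[0,\infty)$, and $2x\Phi'(x)\le2\Phi'(1)<1/2$.

For (iv), fix $r>0$ and let $f_r$ be the density of $r|\xi|$. Put $F(x)=1-e^{-\alpha x}$ and $\tilde v(r)=\int Ff_r$, with $\alpha$ chosen so that $\tilde v=v$ at this $r$. By (A1), $-\log(1-\rho)$ is convex on $[0,\infty)$ and vanishes at $0$. So $\rho-F$ is nonpositive before some point $x_0$ and nonnegative after it. Since $r\,\partial f_r/\partial r=(x^2/r^2-1)f_r$ and $\int(\rho-F)f_r=0$,

$$r\{v'(r)-\tilde v'(r)\}=r^{-2}\int_0^\infty(\rho-F)(x)\,(x^2-x_0^2)f_r(x)\,dx\ge0.$$

It remains to prove (iv) for $\tilde v$. Integration by parts gives

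$$\frac{\alpha r\{1-\tilde v(r)\}}{\tilde v(r)}=\frac{\int_0^\infty e^{-\alpha rx}f_1(x)\,dx}{\int_0^\infty e^{-\alpha rx}\Pr(|\xi|>x)\,dx}.$$

This is the mean of the increasing hazard rate of $|\xi|$, under a distribution that decreases stochastically in $r$. It is thus nonincreasing in $r$. Taking the logarithmic derivative gives $r\tilde v'\ge\tilde v(1-\tilde v)$. □

**Proof of Lemma 1.** The definitions, and properties (ii)–(iv) of Lemma A.1, are unaffected by a change of the unit of length. We may therefore take $b(\gamma)=1$. Each profile below equals $\sigma-1$ on $[0,1]$, so that $\phi\ge-1$ and $h_{\boldsymbol e}\ge-1$.

Suppose that a stationary configuration satisfies (5), and put $\Gamma=2\gamma$, $D=\|\boldsymbol\mu\|$ and $\mathcal O=\{\boldsymbol U=\boldsymbol\mu\}$. If $D>0$, put $\boldsymbol e=\boldsymbol\mu/D$, $h=h_{\boldsymbol e}$ and $\mathcal L=\{\boldsymbol e'\boldsymbol U<D\}$. Then:

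- $\Pr(\mathcal L)<\gamma$, and $\mathcal L$ is disjoint from $\mathcal O$;
- off $\mathcal L$, $\sigma\ge D$ and $h\ge0$;
- on $\mathcal O$, $\sigma^2=D^2+r^2$ and $h=\phi'(\sigma+)D/\sigma$.

In particular, when $D>0$,

$$E\phi(\sigma)>(1-\gamma)\{1+\phi(D)\}-1.\tag{A.1}$$

***Part 1: $\gamma\le\gamma_*$.*** Now $v(1)=\Gamma$. Integrating Lemma A.1(iv) gives

$$v(r)/\Gamma\ge r/\{1+\Gamma(r-1)\},\qquad r\ge1.\tag{A.2}$$

Put $m=v'(1)\in[\Gamma(1-\Gamma),1/2]$. We use the following profiles and constants. In both cases $\Gamma\le\Gamma_0$.

| | $\tau=0$ | $\tau>0$ |
|---|---|---|
| $\phi(\sigma)$ for $\sigma>1$ | $3(\sigma-1)/(3+2\sigma)$ | $\lambda(1-1/\sigma)$ |
| $\lambda=\phi'(1+)$ | $3/5$ | $m/(m+\Gamma)\in[4/9,1)$ |
| $A$ | $\Gamma$ | $m+\Gamma$ |
| $\Gamma_0$ | $2/5$ | $1/5$ |
| $D_1,\ D_2$ | $3/5,\ 3/2$ | $1/2,\ 4/3$ |

With the convention $\phi'(0-)=1$, we claim that

$$A\phi(r)\le v(r)-\Gamma,\qquad A\phi(\sigma)\le(1-\Gamma)\{1-\phi'(\sigma-)\}.\tag{A.3}$$

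For $\tau=0$, the first inequality follows from concavity when $r\le1$, and from (A.2) when $r\ge1$. For $\tau>0$, Lemma A.1(iii) gives

$$v(r)\ge\Gamma+m(1-1/r)=A(1-\lambda/r).\tag{A.4}$$

This implies the first inequality when $r\ge\lambda$. When $r<\lambda$ we have $A\phi(r)\le-\Gamma$, which suffices.

The second inequality is trivial for $\sigma\le1$, so let $\sigma>1$. If $\tau=0$, then $\phi=\frac32\{1-5/(3+2\sigma)\}$, $\phi'=15/(3+2\sigma)^2\le5/(3+2\sigma)$ and $\frac32\Gamma\le1-\Gamma$. If $\tau>0$, then $A\phi=m(1-1/\sigma)$, $m\le1-\Gamma$ and $\phi'\le1/\sigma$. This proves (A.3).

By (A.3) and (5a), the expectation in (4b) is negative at our $\boldsymbol\mu$. Hence (4b) fails, (4a) holds, and $D>0$. We exclude each value of $D$ in turn.

*Case $D\ge D_2$.* Here $\phi(D)\ge\gamma_*/(1-\gamma_*)$. So (A.1) gives $E\phi(\sigma)>0$, contradicting (4a).

*Case $0<D\le D_1$.* The function $\sigma^2\phi'(\sigma)$ is nondecreasing on $(1,\infty)$. Considering separately $\sigma<1$, $r<1\le\sigma$ and $r\ge1$, we find that on $\mathcal O$

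$$\phi'(r+)\le(1+D^2)\,\phi'(\sigma+)/\lambda.$$

Also $(A/\lambda)D_1(1+D_1^2)\le1-\Gamma$. For $\tau=0$ the left side is at most $0.544$. For $\tau>0$ it is at most $0.72$, because $A/\lambda=m+2\Gamma+\Gamma^2/m\le1.15$. Since $\sigma-r\le D^2/\sigma$, concavity now gives, on $\mathcal O$,

$$A\{\phi(\sigma)-\phi(r)\}\le A\phi'(r+)D^2/\sigma\le(1-\Gamma)h.$$

Off $\mathcal O$ we have $h\ge-\phi'(\sigma-)$. With (A.3), these bounds show that

$$1_{\mathcal O^c}+v(r)1_{\mathcal O}-\Gamma-A\phi(\sigma)+(1-\Gamma)h\ge0$$

everywhere. But its expectation is negative, by (4a) and (5a).

*Case $D_1\le D\le D_2$.* By (4a), (5a) and (5b), the variable

$$J=\frac{1-\Gamma_0}{\Gamma}\{1_{\mathcal O^c}+v(r)1_{\mathcal O}\}+\frac{2\Gamma_0}{\Gamma}1_{\mathcal L}+\frac h{\Gamma_0}$$

has $EJ<1$. We obtain a contradiction by showing that $J\ge1$. On $\mathcal L$, $J\ge(1+\Gamma_0)/\Gamma_0-1/\Gamma_0=1$. Off $\mathcal L\cup\mathcal O$, $J\ge(1-\Gamma_0)/\Gamma_0\ge1$. On $\mathcal O$ we need

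$$(1-\Gamma_0)\frac{v(r)}\Gamma+\frac{\phi'(\sigma+)D}{\Gamma_0\,\sigma}\ge1.\tag{A.5}$$

If $\sigma<1$, the second term is at least $D_1/\Gamma_0\ge1$. So assume $\sigma\ge1$.

First let $\tau>0$. If $r\ge4/3$, the first term of (A.5) is at least $1$, by (A.2). Otherwise put $\bar r=\max(r,\lambda)\in[4/9,4/3]$. Then

$$\sigma^3\le(D^2+\bar r^2)^{3/2}\le5D\bar r.$$

The last inequality holds at the four corners of $[1/2,4/3]\times[4/9,4/3]$, and extends to the rectangle by convexity in each variable. So the second term of (A.5), which is $5\lambda D/\sigma^3$, is at least $\lambda/\bar r$. The first term is at least $1-\lambda/\bar r$, by (A.4) and $A/\Gamma\ge9/5$.

Now let $\tau=0$. Put $Q(\sigma)=\sigma(3+2\sigma)^2$ and $W(r)=1-\frac35\{1+\phi(r)\}$. By (A.3), it suffices that $W(r)Q(\sigma)\le75D/2$. This is trivial for $r\ge3$, where $W\le0$.

For $r\le1$, $W(r)=1-3r/5$. The derivative of $Q$ with respect to $\sigma^2$ is $9/(2\sigma)+12+6\sigma$, which is at most $26$ on $[3/5,\sqrt{13}/2]$. So $Q(\sigma)\le Q(D)+26r^2\le36D+26r^2$. Using $rW(r)\le5/12$ and $D\ge3/5$,

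$$W(r)Q(\sigma)\le36D-\tfrac{108}5Dr+\tfrac{65}6r\le36D.$$

For $1\le r\le3$, $W(r)=(3-r)/(3+2r)$. We have $(3+2\sigma)/(3+2r)\le1+D^2/5$, $\ \sigma(3+2\sigma)\le9/4+3\sigma^2$ and $r^2(3-r)\le4$. Therefore

$$W(r)Q(\sigma)\le(1+D^2/5)(33/2+6D^2).$$

The right side is convex in $D$, and is less than $75D/2$ at $D=3/5$ and at $D=3/2$. This proves (A.5), and completes Part 1.

***Part 2: $\gamma>\gamma_*$.*** Take $\phi(\sigma)=\min(\sigma-1,1/2)$ and $\delta=1/3-\gamma$. In our units, $r_0=\delta^{3/2}<\delta$ satisfies $v(r_0)=6\gamma/(1+3\gamma)$. By (5a), the event $\mathcal O_0=\mathcal O\cap\{r\le r_0\}$ has probability greater than $1-2\gamma/v(r_0)=1/3+\delta$.

If $D\le\delta$, then $\sigma\le2\delta$ on $\mathcal O_0$, and

$$E\phi(\sigma)\le\tfrac12-(\tfrac13+\delta)(\tfrac32-2\delta)<0.$$

The same calculation, with distances measured from $\boldsymbol\mu$, excludes (4b) for every $D$. So (4a) holds and $D>\delta$.

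If $D\ge3/2-\delta$, then (A.1) gives $E\phi(\sigma)>(2/3+\delta)(3/2-\delta)-1>0$, contradicting (4a).

If $\delta<D<3/2-\delta$, then on $\mathcal O_0$ we have $\sigma<3/2$ and $h=D/\sigma\ge1/(1+\delta)$. So $Eh\ge(1/3+\delta)/(1+\delta)-\gamma>0$, again contradicting (4a). □

**Proof of Lemma 2.** For a real random variable $X$ write $I(X)=E\rho(X)-|E\chi(X)|$. Let $L$ be the sum of the Lipschitz constants of $\rho$ and $\chi$. Below, $\xi$ is independent of the configuration.

*Step 1. Every stationary configuration has $\sup_{a,\boldsymbol u}I(a+\boldsymbol u'\boldsymbol U+r\xi)\ge2\gamma_1$.*

Denote the supremum by $2\gamma'$, and suppose that $\gamma'<\gamma_1$. We show that the configuration is $\gamma_1$-concentrated, contrary to admissibility.

If $a$ is not an atom of $\boldsymbol u'\boldsymbol U$, then as $M\to\infty$

$$I\big(M(\boldsymbol u'\boldsymbol U-a)+r\xi\big)\to2\min\{\Pr(\boldsymbol u'\boldsymbol U<a),\ \Pr(\boldsymbol u'\boldsymbol U>a)\}.$$

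So at its continuity points, the distribution function of $\boldsymbol u'\boldsymbol U$ avoids the interval $(\gamma',1-\gamma')$. Hence there is a point $a_{\boldsymbol u}$ with

$$\Pr(\boldsymbol u'\boldsymbol U<a_{\boldsymbol u})\le\gamma',\qquad \Pr(\boldsymbol u'\boldsymbol U>a_{\boldsymbol u})\le\gamma'.\tag{A.6}$$

Let $\tilde{\boldsymbol U}$ be an independent copy of $\boldsymbol U$. By Fubini's theorem, almost every $\boldsymbol u$ has $\Pr(\boldsymbol u'\boldsymbol U=\boldsymbol u'\tilde{\boldsymbol U},\ \boldsymbol U\ne\tilde{\boldsymbol U})=0$. Fix such a $\boldsymbol u$. Given $\boldsymbol u'\boldsymbol U=a_{\boldsymbol u}$, the vector $\boldsymbol U$ is then degenerate at some $\boldsymbol\mu$, and $\Pr(\boldsymbol U=\boldsymbol\mu)\ge1-2\gamma'>\gamma'$. By (A.6), this forces $a_{\boldsymbol e}=\boldsymbol e'\boldsymbol\mu$ for every $\boldsymbol e$. Thus (5b) holds at level $\gamma_1$.

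For the same $\boldsymbol u$, choose $a_M$ by continuity so that $X_M=M(\boldsymbol u'\boldsymbol U-a_M)+r\xi$ has $E\chi(X_M)=0$. Then $a_M\to\boldsymbol u'\boldsymbol\mu$, since otherwise (A.6) would give $\limsup|E\chi(X_M)|\ge1-2\gamma'$. So $\rho(X_M)\to1$ almost surely on $\{\boldsymbol U\ne\boldsymbol\mu\}$. Applying Lemma A.1(i) on $\{\boldsymbol U=\boldsymbol\mu\}$,

$$2\gamma'\ge\liminf E\rho(X_M)\ge\Pr(\boldsymbol U\ne\boldsymbol\mu)+E[v(r);\boldsymbol U=\boldsymbol\mu].$$

This is (5a) at level $\gamma_1$.

*Step 2. Finitely many pairs $(a,\boldsymbol u)$ suffice.*

For fixed $k$, consider the laws of stationary configurations with $\sigma\le2R$. They form a weakly compact set, because $\phi$ is continuous and each $h_{\boldsymbol e}$ is bounded and lower semicontinuous. For fixed $(a,\boldsymbol u)$, the quantity $I(a+\boldsymbol u'\boldsymbol U+r\xi)$ is continuous in the law. By Step 1 there is therefore a finite set $\mathcal A_k$ such that each of these laws satisfies

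$$I(a+\boldsymbol u'\boldsymbol U+r\xi)>2\gamma_1-\varepsilon\quad\text{for some }(a,\boldsymbol u)\in\mathcal A_k.\tag{A.7}$$

*Step 3. The fit yields a stationary configuration.*

Write $\boldsymbol c,s,\Lambda$ for $\boldsymbol c_t,s_t,\Lambda_t$. Put $k_0=\lceil(2LR/\varepsilon)^2\rceil$ and $k=\min(d,k_0)$. Let $V$ be a $k$-dimensional subspace containing $\boldsymbol c$ and the leading $k-1$ eigenvectors of $E_\Lambda(\boldsymbol\theta-\boldsymbol c)(\boldsymbol\theta-\boldsymbol c)'$, and identify $V$ isometrically with $\mathbb R^k$. For $\boldsymbol\theta\sim\Lambda$ write $\boldsymbol\theta-\boldsymbol c=\boldsymbol U+\boldsymbol\Delta$, with $\boldsymbol U\in V$ and $\boldsymbol\Delta\perp V$, and put $r=\|\boldsymbol\Delta\|$. The matrix above has trace at most $4R^2$, so

$$\text{the largest eigenvalue of }E_\Lambda\boldsymbol\Delta\boldsymbol\Delta'\text{ is at most }4R^2/k_0.\tag{A.8}$$

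Projecting a centre onto $\Theta$ does not increase its distance to any point of $\mathcal N$. So $(\boldsymbol c,s)$ minimizes $Z_t$ over all of $\mathbb R^d\times[0,\infty)$.

If $s>0$, differentiating in $s$ gives $E\phi(\sigma)=0$. For a unit vector $\boldsymbol e\in V$, the right derivative of $\phi(\|\boldsymbol\theta-\boldsymbol c-x\boldsymbol e\|)$ at $x=0$ is at most $-h_{\boldsymbol e}$. Minimality then gives $Eh_{\boldsymbol e}\le0$, and (4a) holds.

If $s=0$, then $(\boldsymbol c+\boldsymbol\mu,0)$ is a minimizer for every $\boldsymbol\mu\in V$. The right derivative in $s$ at that point gives (4b).

In either case $(\boldsymbol U,r)$ is stationary. Choose $(a,\boldsymbol u)$ as in (A.7).

*Step 4. The remaining directions act as Gaussian noise.*

This is the projection phenomenon of Diaconis and Freedman (1984), in a form that we verify directly. Split $\boldsymbol w=\boldsymbol w_V+\boldsymbol w_\perp$, so that

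$$\beta(\boldsymbol x;\boldsymbol\theta)=(z+\boldsymbol c'\boldsymbol w_V)+\boldsymbol w_V'\boldsymbol U+\boldsymbol w_\perp'\boldsymbol\Delta.$$

Let $f(\boldsymbol w_\perp)$ be $I(a+\boldsymbol u'\boldsymbol U+\boldsymbol w_\perp'\boldsymbol\Delta)$, computed under $\Lambda$ with $\boldsymbol w_\perp$ fixed. By (A.8), the function

$$\boldsymbol w_\perp\mapsto E_\Lambda\chi(a+\boldsymbol u'\boldsymbol U+\boldsymbol w_\perp'\boldsymbol\Delta)$$

has Lipschitz constant at most $2LR/\sqrt{k_0}\le\varepsilon$. By the Gaussian Poincaré inequality, its variance is at most $\varepsilon^2$. For fixed $\boldsymbol\theta$, the variable $\boldsymbol w_\perp'\boldsymbol\Delta$ is distributed as $r\xi$. Hence

$$Ef\ge I(a+\boldsymbol u'\boldsymbol U+r\xi)-\varepsilon\ge2\gamma_1-2\varepsilon.$$

Since $f\le1$ and $2\gamma_1\ge3\varepsilon$, it follows that $\Pr(f\ge2\gamma_1-3\varepsilon)\ge\varepsilon$.

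Now consider the event

$$|z+\boldsymbol c'\boldsymbol w_V-a|+2R\|\boldsymbol w_V-\boldsymbol u\|\le\varepsilon/L.$$

It is independent of $\boldsymbol w_\perp$, and on it $I_t(\boldsymbol x)\ge f-\varepsilon$. Its probability has a positive lower bound $p_1$ over $k\le k_0$, $(a,\boldsymbol u)\in\mathcal A_k$ and $\|\boldsymbol c\|\le R$. Take $p_0=\varepsilon p_1$. □

**Proof of Theorem 3.** For the analysis, extend the population to an infinite independent sequence, with any reports beyond the actual population made truthfully. We discard three events of small probability.

*The number of members examined.* Fix a sequence of reports in $\{\pm1\}^n$, and run the scheme with these reports. By Lemma 2, each newly examined member is accepted with conditional probability at least $p_0$. So for a large enough integer $C_0=C_0(p_0)$, more than $C_0n$ members are needed with probability at most $4^{-n}$. By a union bound, outside an event of probability $2^{-n}$ the first $C_0n$ members suffice for all report sequences, and hence for every mislabeller. We require $N\ge C_0n$.

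*The score of the true parameter.* Let $\boldsymbol\theta$ be the true value, and write $\beta_t=\beta(\boldsymbol x_t;\boldsymbol\theta)$. Since $\chi$ vanishes on $[-\tau,\tau]$, (2) shows that the conditional mean of $Y_t^*\chi(\beta_t)$, given the population and the past, is at least $\rho(\beta_t)|\chi(\beta_t)|$. So $\ell(\boldsymbol\theta;\boldsymbol x_t,Y_t^*)$ has conditional mean at most $\rho(\beta_t)\{1-|\chi(\beta_t)|\}\le\varepsilon$. Its conditional range has length at most $2$, and each reversal adds at most $2$ to it. By (3) and the Azuma–Hoeffding inequality,

$$\sum_{t\le n}\ell(\boldsymbol\theta;\boldsymbol x_t,Y_t)\le(2\gamma+2\varepsilon)n$$

outside an event of probability $e^{-\varepsilon^2n/2}$.

*Passage to the net.* Take $\zeta=\min\{\varepsilon,\ \varepsilon/(2LC_0)\}$, and let $\boldsymbol\theta^\circ\in\mathcal N$ be within $\zeta$ of $\boldsymbol\theta$. By Gaussian concentration, the sum of $|(\boldsymbol\theta-\boldsymbol\theta^\circ)'\boldsymbol w|$ over the first $C_0n$ members is at most $2C_0n\zeta$, outside an event of probability $e^{-n/2}$. Replacing $\boldsymbol\theta$ by $\boldsymbol\theta^\circ$ then changes the total score by at most $\varepsilon n$. Outside the three events, therefore,

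$$S_n(\boldsymbol\theta^\circ)\le(2\gamma+3\varepsilon-\kappa)n=-3\varepsilon n.\tag{A.9}$$

*The potential.* By (7), the variable $X=\ell(\cdot\,;\boldsymbol x_{t+1},Y_{t+1})-\kappa$ has nonnegative mean under $\Lambda_t$, for either report. Also $|X|\le2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\min Z_{t+1}\le Z_{t+1}(\boldsymbol c_t,s_t)=(\min Z_t)\,E_{\Lambda_t}e^{-\eta X}\le(\min Z_t)\,e^{4\eta^2}.$$

Taking $s=0$ shows that $\min Z_0\le|\mathcal N|$. Choose $C\ge C_0$ so large that $n\ge Cd$ implies $\log|\mathcal N|\le\eta\varepsilon n$. Keeping only the term of $Z_n$ at $\boldsymbol\theta^\circ$, and using (A.9),

$$s_n\,\phi(\|\boldsymbol\theta^\circ-\boldsymbol c_n\|)\le\eta S_n(\boldsymbol\theta^\circ)+\log|\mathcal N|+4\eta^2n\le-\eta\varepsilon n<0.$$

Thus $\|\boldsymbol\theta^\circ-\boldsymbol c_n\|<b(\gamma_1)$, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le b(\gamma_1)+\varepsilon$. □

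The lower bounds use the following device. Suppose that the true probability of $+1$ is $P$. The mislabeller can *imitate* another probability $P'$, by reversing a $+1$ with probability $(P-P')_+/P$ and a $-1$ with probability $(P'-P)_+/(1-P)$. A reversal then has probability $|P-P'|$.

We calculate in the experiment in which imitation is carried out regardless of (3). The actual mislabeller does the same until the allowance is spent. The two experiments agree on the event that (3) holds.

**Proof of Theorem 1.** The upper bounds follow from Theorem 3 on letting $\gamma_1\downarrow\gamma$, together with $v^{-1}(2\gamma)\le\bar b(\gamma)$. The estimate $\hat{\boldsymbol\theta}=\boldsymbol 0$ gives $\mathcal B_R\le R$.

For the lower bounds we may assume $0<\gamma\le1/3$, since $\mathcal B_R$ is nondecreasing in $\gamma$. Associate with $\boldsymbol\theta$ the model error

$$\psi_{\boldsymbol\theta}(\boldsymbol x)=-\operatorname{sgn}(\boldsymbol\theta'\boldsymbol w)\min(|\boldsymbol\theta'\boldsymbol w|,\tau),$$

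and let $P_{\boldsymbol\theta}$ be the resulting probability (2). In particular $P_{\boldsymbol 0}=G(z)$.

Let $\boldsymbol\theta$ be uniform on the sphere of radius $r\le R$, and put $a=(|\boldsymbol\theta'\boldsymbol w|-\tau)_+$. For fixed $\boldsymbol x$, the symmetry of $\boldsymbol\theta$ and the symmetry and unimodality of $g$ give

$$E|P_{\boldsymbol\theta}(\boldsymbol x)-P_{\boldsymbol 0}(\boldsymbol x)|=\tfrac12E[G(z+a)-G(z-a)]\le\tfrac12E\rho(\boldsymbol\theta'\boldsymbol w).$$

Since $\log N=o(d)$, with probability tending to one every member of the population has $\|\boldsymbol w\|^2\le(1+o(1))d$. Also $\sqrt d\,\theta_1/r$ converges in law to $\xi$. On this event, uniformly over the population,

$$E|P_{\boldsymbol\theta}(\boldsymbol x)-P_{\boldsymbol 0}(\boldsymbol x)|\le\tfrac12v(r)+o(1).\tag{A.10}$$

*First bound.* Suppose that $v(r)<2\gamma$. Let the truth be $(\boldsymbol\theta,\psi_{\boldsymbol\theta})$, and let the mislabeller imitate $P_{\boldsymbol 0}$ throughout. The queries and the estimate are then independent of $\boldsymbol\theta$. By (A.10) and Markov's inequality, (3) holds with probability at least $1-v(r)/(2\gamma)-o(1)$, which is bounded away from zero.

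By independence, the component of $\boldsymbol\theta$ along $\hat{\boldsymbol\theta}$ tends to zero in probability. So $\Pr(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|>b)\to1$ for every $b<r$. It follows that $\mathcal B_R\ge r$, and hence $\mathcal B_R\ge\min\{R,v^{-1}(2\gamma)\}$.

*Second bound.* Suppose that $(1-\gamma)v(r)<2\gamma$. Let the reports follow $P_{\boldsymbol 0}$ for the first $n-\lfloor\gamma n\rfloor$ steps, and $P_{\boldsymbol\theta}$ thereafter. The resulting joint law of $(\boldsymbol\theta,\hat{\boldsymbol\theta})$ arises in two ways.

- The truth is $(\boldsymbol 0,0)$. The mislabeller draws $\boldsymbol\theta$ and imitates $P_{\boldsymbol\theta}$ in the second stage. Then (3) always holds.
- The truth is $(\boldsymbol\theta,\psi_{\boldsymbol\theta})$, and the mislabeller imitates $P_{\boldsymbol 0}$ in the first stage. By (A.10) and Markov's inequality, (3) holds with probability bounded away from zero.

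Suppose that a sequence of strategies guarantees an error $b<r/2$. The first description gives $\Pr(\|\hat{\boldsymbol\theta}\|\le b)\to1$. Then $\Pr(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|>b)\to1$, which contradicts the guarantee under the second description. So $\mathcal B_R\ge r/2$.

This completes (i) and (ii). At $\gamma=1/3$ the condition on $r$ always holds, and $r=R$ gives (iii). □

**Proof of Theorem 2.** Take $\psi=0$ and $\boldsymbol\theta=(u,0,\dots,0)'$, with $u$ uniform on $[0,R)$. Write $P_u(\boldsymbol x)=G(z+uw_1)$. Let $u_j$ be $u$ rounded down to a multiple of $R/M^j$. In the $j$th group the mislabeller imitates $P_{u_j}$.

Given $u_{j-1}$, the members of group $j$ are chosen independently of $u$, and $u$ is equally likely to lie in each of $M$ adjacent intervals of length $R/M^j$. For each $\boldsymbol x$ the function $u\mapsto P_u(\boldsymbol x)$ is monotone, so its oscillations over these intervals sum to at most one. Each query therefore causes a reversal with probability at most $1/M$. By Markov's inequality, (3) holds with probability at least $3/4$.

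Given $u_K$ and the data, $u$ is uniform on an interval of length $R/M^K$. So the error exceeds $R/(4M^K)$ with probability at least $1/2$. Both events occur with probability at least $1/4$. □

**Proof of Corollary 1.** For the probit link with $\tau=0$, $v$ is the distribution function of the absolute ratio of two independent standard normal variables. So $v(r)=(2/\pi)\arctan r$, which gives (i). For the logistic link, $2G(a)-1=\tanh(a/2)$, which gives (ii).

For (iii), $\mathcal B(0,\tau)=v^{-1}(0)=0$. If $\tau=0$, then $v(r)\sim2g(0)\sqrt{2/\pi}\,r$ as $r\downarrow0$. If $\tau>0$, then for each $\delta>0$

$$\{2G(\delta)-1\}\Pr(r|\xi|>\tau+\delta)\le v(r)\le\Pr(r|\xi|>\tau),$$

so that $\log v(r)\sim-\tau^2/(2r^2)$. Inverting these two relations completes the proof. □
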